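# Max-Quantile Grouped Bandits with Departing Arms: A Sharp Threshold and the Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study max-quantile identification in grouped infinite-arm bandits when each arm can be pulled only a random number of times, as happens when the arms are users who eventually leave. With unlimited pulls, the worst-case complexity is $|\mathcal G|/(\epsilon^2\Delta^2)$ up to logarithmic factors, where $\epsilon$ and $\Delta$ are the tolerances in rank and in value. We show that if lifetimes have exponential tail rate $\lambda$, the complexity is $|\mathcal G|\log(1/\delta)\,\epsilon^{-\gamma+o(1)}$. We determine $\gamma$ exactly, as two divided by a harmonic measure in an explicit planar set. It equals $2$ if and only if $\lambda\le\frac12\log\frac1{1-\Delta^2}$, and it is close to $2\sqrt\lambda/\Delta$ when $\Delta^2\ll\lambda\ll1$. Below the threshold we obtain bounds that match up to constants, which closes the logarithmic gaps in the original model. We also bound the cost of a deterministic limit on the pulls per arm.

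## 1 Introduction

Pure exploration in infinite-arm bandits usually aims at finding one good arm. Lau, Ling, Shrivastava and Scarlett (2023) asked instead for a good *population*: among several reservoirs of arms, find the one whose arm means have the highest $(1-\alpha)$-quantile. They proved that $\widetilde\Theta(|\mathcal G|/(\epsilon^2\Delta^2))$ pulls are necessary and sufficient in the worst case.

Their motivating example compares populations of users by median click-through rate. Their algorithm, however, may pull a single arm about $\Delta^{-2}\log(1/\epsilon)$ times, and a user need not stay that long. Their lower bound does not show that such long observation is needed, since its hard instances can be distinguished at the optimal rate with one pull per arm. This raises a basic question: can many briefly observed arms replace a few thoroughly observed ones, and at what price?

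We answer this question when arms have random lifetimes with an exponential tail rate. Suppose, for example, that an arm stays with probability $s$ after each pull. Then $\epsilon^{-2+o(1)}$ pulls suffice if and only if
$$s^2+\Delta^2\ge1 .$$
Beyond this threshold the exponent of $1/\epsilon$ changes, and we find its exact value. With $s=e^{-0.01}$ (about 100 pulls per user) and $\Delta=0.02$, it lies between $10$ and $12.1$.

### 1.1 Related Work

**Infinite-arm settings.** Aziz et al. (2018) and Gong and Sellke (2023) seek an arm above a reservoir quantile, and Wang et al. (2022) estimate functionals of a reservoir. Lee and Valiant (2021) obtain tight bounds for estimating the fraction of coins above a known threshold, under the promise that no coin is near it. These results allow unlimited pulls. Lee and Valiant also treat a limit on the pulls when the two component distributions are known. Departing arms were studied for reward maximization by Chakrabarti et al. (2008).

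**Binomial mixtures.** With a prescribed number of pulls per arm, rates are known for Wasserstein estimation (Tian et al., 2017; Vinayak et al., 2019) and for smooth densities (Lee and Kennedy, 2026). Brennan et al. (2020) give conservative estimates of the tail mass of a mixing distribution.

**Techniques.** Reducing estimation to convex testing problems by bisection is due to Donoho and Liu (1991). Combining duality with complex analysis to locate a change of rate comes from population recovery and related problems (Moitra and Saks, 2013; Polyanskiy et al., 2017; Polyanskiy and Wu, 2019). That work is the closest to ours in method. We also use multilevel telescoping (see Giles and Haji-Ali, 2019) and median elimination (Even-Dar et al., 2006).

## 2 Problem Setup and Contributions

**Groups and rewards.** Each group $G\in\mathcal G$, where $|\mathcal G|\ge2$, has an arbitrary unknown reservoir distribution $F_G$ on $[0,1]$. A new arm from $G$ has a hidden mean $\mu\sim F_G$, and its pulls give i.i.d. rewards in $[0,1]$ with mean $\mu$. A reward $X$ can be replaced by a Bernoulli$(X)$ draw, and our lower bounds use Bernoulli arms. We therefore assume Bernoulli rewards.

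Fix $\alpha\in(0,1)$, and write $\beta=1-\alpha$ and $q^\pm(F)=F^{-1}(\beta\pm\epsilon)$, where $F^{-1}(p)=\inf\{x:F([0,x])\ge p\}$. As in Lau et al. (2023), the output $\widehat G$ must satisfy
$$q^+(F_{\widehat G})\ \ge\ \max_{G}q^-(F_G)-\Delta \tag{1}$$
with probability at least $1-\delta$ on every instance. We assume $\delta\le\frac14$ and $\epsilon\le\frac14\min(\alpha,\beta)$. Constants may depend on $\alpha$.

**Lifetimes.** Each arm departs after $M\in\{1,2,\dots,\infty\}$ pulls. The lifetime $M$ is independent of everything else and is revealed only on departure. Its survival function $S(m)=\mathbb P(M\ge m)$ is known. It has *tail rate* $\lambda\in[0,\infty)$ if $S(m)=e^{-\lambda m+o(m)}$. The original model is $S\equiv1$. We write $T^*$ for the smallest worst-case expected number of pulls of a correct algorithm, and set
$$\lambda_c(\Delta)=\tfrac12\log\tfrac1{1-\Delta^2}.$$

**The exponent.** A *gap* is an interval $(a,b)$ with $0\le a<b\le1$ and $b-a<1$. Put $E=[0,a]\cup[b,1]$. For $t\in[0,1]$ and complex $z$, define
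$$\mathrm{kl}(t,z)=t\log\frac t{|z|}+(1-t)\log\frac{1-t}{|1-z|},\qquad I(t)=\min_{p\in E}\mathrm{kl}(t,p),$$
$$K=\{z\in\mathbb C:\ \lambda+2\,\mathrm{kl}(t,z)\ge I(t)\ \text{ for all }t\in[0,1]\}. \tag{2}$$
The set $K$ is compact and contains $E$. Let $\omega(x)$ be the probability that planar Brownian motion started at $x$ visits $\mathbb C\setminus K$ before it visits $E$. Define
$$\omega^*_{a,b}=\sup_{a<x<b}\omega(x),\qquad \gamma(\lambda,\Delta)=\max_{0\le a\le1-\Delta}\ \frac{2}{\omega^*_{a,a+\Delta}} . \tag{3}$$
The maximum is finite and attained, by Lemma 10. We also write $I^*=\sup_tI(t)$, which is the Chernoff information between the means $a$ and $b$.

**Main results.**

**Theorem 1 (Exact exponent).** *Fix $\Delta\in(0,1)$ and a lifetime law with tail rate $\lambda$. As $\epsilon\to0$, uniformly in $|\mathcal G|$ and $\delta$,*
$$T^*=|\mathcal G|\log(1/\delta)\ \epsilon^{-\gamma(\lambda,\Delta)+o(1)} .$$

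**Theorem 2 (Threshold and growth).** *We have $\gamma(\lambda,\Delta)=2$ if and only if $\lambda\le\lambda_c(\Delta)$. Moreover, with $h=\operatorname{arcosh}(e^{\lambda/2})$,*
$$\frac{2h}{\operatorname{artanh}\Delta}\ \le\ \gamma(\lambda,\Delta)\ \le\ 2+\frac{2h}{\Delta}.$$

For comparison, one could wait for $\epsilon^{-2}$ arms that live for $\lambda_c^{-1}\log(1/\epsilon)$ pulls and classify them individually. This gives exponent $2+\lambda/\lambda_c$, which is about $52$ in the example of Section 1.

**Theorem 3 (Tight rate below the threshold).** *Let $\eta\in(0,1)$ and $\Delta\le\frac12$, and suppose that $S(m)\ge e^{-(1-\eta)\lambda_c(\Delta)m}$ for all $m$. Then*
$$T^*=\Theta\Big(\frac{|\mathcal G|\log(1/\delta)}{\epsilon^2\Delta^2}\Big),$$
*with constants depending only on $\alpha$ and $\eta$.*

For $S\equiv1$, Lau et al. (2023) have $\log^2\frac{|\mathcal G|}\delta+\log\frac{|\mathcal G|}\delta\log\log\frac1\Delta$ in place of $\log\frac1\delta$ in the upper bound, and they require $\delta<\epsilon$. Their lower bound is for constant $\delta$.

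For the last result, let $\Psi(r)=2\sup_{h\ge0}(rh-\log\cosh h)$. This equals $(1+r)\log(1+r)+(1-r)\log(1-r)\ge r^2$ on $[0,1]$, and it is infinite for $r>1$.

**Theorem 4 (Limited pulls per arm).** *Fix $\Delta\in(0,1)$ and $L>0$. In the original model, allow at most $\lfloor L\log(1/\epsilon)\rfloor$ pulls per arm, and write the minimax complexity as $|\mathcal G|\log(1/\delta)\,\epsilon^{-\Gamma_\epsilon}$. Then*
$$\liminf_{\epsilon\to0}\Gamma_\epsilon\ge L\,\Psi\Big(\frac1{L\operatorname{artanh}\Delta}\Big),\qquad \limsup_{\epsilon\to0}\Gamma_\epsilon\le2+L\,\Psi\Big(\frac1{L\Delta}\Big)\quad\text{if }L\Delta>1 .$$

In particular, attaining $\epsilon^{-2+o(1)}$ requires $L\ge1/(2\operatorname{artanh}^2\Delta)$. For $\Delta\le\frac12$, the depth $\Delta^{-2}\log(1/\epsilon)$ used by Lau et al. is therefore necessary for some arms.

Two ideas are specific to our analysis. The first is the set $K$: the functions of $\mu$ that can be estimated with finite variance on $E$ are, roughly, those that are holomorphic on $K$. The second deals with arms inside the gap, where the estimators have much larger variance. We show that such arms increase the signal by enough to pay for that variance, so no promise about the reservoirs is needed.

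## 3 Algorithm and Upper Bound

### 3.1 Description of the Algorithm

**Testing a gap.** The basic task is to distinguish
$$\mathcal L_a=\{F:F([0,a])\ge\beta+\epsilon\}\quad\text{from}\quad\mathcal H_b=\{F:F([0,b))\le\beta-\epsilon\}.$$
A *record* is the reward sequence of a new arm that is pulled until it departs. We may also *thin at rate $s$*, by abandoning the arm with probability $1-e^{-s}$ after each pull. This multiplies $S(m)$ by $e^{-s(m-1)}$. In this section, lifetimes are almost surely finite after any thinning.

For reservoirs $F,F'$, let $d^2=\sum(P-P')^2/(P+P')$, where $P,P'$ are the laws of a record. Let $d_m$ be the same distance between the laws of $m$ rewards from one arm. Then $d^2=\sum_m\mathbb P(M=m)d_m^2$, and $d_m^2\le2$ is nondecreasing in $m$. Hence, for every $n$,
$$\sup_mS(m)d_m^2\ \le\ d^2\ \le\ \sum_{m\le n}S(m)d_m^2+2S(n). \tag{4}$$
For any function $Z$ of $m$ rewards, Cauchy–Schwarz gives
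$$|\mathbb E_FZ-\mathbb E_{F'}Z|\le d_m\sqrt{\mathbb E_FZ^2+\mathbb E_{F'}Z^2}. \tag{5}$$

We use the Le Cam–Birgé theorem (Le Cam, 1986, Section 16.4). If two convex sets of laws on a countable space satisfy $\sum\sqrt{PP'}\le\varrho$ for all pairs, then some test on $n$ i.i.d. observations has both worst-case error probabilities at most $\varrho^n$.

Our two classes are convex, and $\sum\sqrt{PP'}\le1-d^2/4$. Let $d_{a,b}$ be the infimum of $d$ over $\mathcal L_a\times\mathcal H_b$. A test with error probability $\delta'$ then needs at most
$$\lceil4d_{a,b}^{-2}\log(1/\delta')\rceil\ \text{ records}. \tag{6}$$
A test for a subinterval of $(a,b)$ is also valid for $(a,b)$.

**Algorithm 1 (Quantile estimate for one group).** The parameter is $\Delta'\in(0,\Delta)$.

1. Set $[l,u]=[0,1]$.
2. While $u-l>\Delta$, test the gap $(a,b)$ that is concentric with $[l,u]$ and has length $\max\{(u-l)/3,\Delta'\}$. If the test selects $\mathcal H_b$, set $l=a$. Otherwise set $u=b$.
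3. Return $\hat q=l$.

The interval lengths are deterministic, and so is the number of tests. The $j$-th test *counted from the end* is run with error probability $2^{-j}/10$. All tested gaps have $0<a<b<1$.

**Algorithm 2 (Selecting a group).** Let $\eta_r=\frac15(\frac34)^r$, $v_r=0.9-\sum_{i<r}\eta_i$, $\delta_r=2^{-r}\delta/3$, and $n_r=\lceil2\eta_r^{-2}\log(1/\delta_r)\rceil$. For $r=1,2,\dots$, until one group remains:

1. Run Algorithm 1 independently $n_r$ times on each remaining group.
2. Score each group by its $\lceil(v_r-\eta_r/2)n_r\rceil$-th largest estimate.
3. Keep the highest-scoring half of the groups, rounded up.

### 3.2 Correctness

**Lemma 5.** *Algorithm 2 satisfies (1) with probability at least $1-\delta$, and it calls Algorithm 1 $O(|\mathcal G|\log(1/\delta))$ times.*

*Proof.* If no test rejects a class containing $F$, then Algorithm 1 maintains $l\le q^+(F)$ and $u\ge q^-(F)$. Hence $q^--\Delta\le\hat q\le q^+$ with probability at least $0.9$.

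Let $\theta=\max_Gq^-(F_G)-\Delta$ and $p_G=\mathbb P(\hat q_G\ge\theta)$. Some group has $p_G\ge0.9=v_1$, while every group violating (1) has $p_G\le0.1$.

Suppose that $k_r$ groups enter round $r$, one of which has $p_G\ge v_r$. By Hoeffding's inequality, it scores at least $\theta$ except with probability $\delta_r$. Each group with $p_G<v_{r+1}$ scores at least $\theta$ with probability at most $\delta_r$. By Markov's inequality, fewer than $k_r/2$ such groups do so, except with probability $2\delta_r$. Outside these events, a group with $p_G\ge v_{r+1}$ is kept. Correctness follows because $v_r\ge0.3$ and $\sum_r3\delta_r\le\delta$.

Finally, $k_r\le2^{2-r}|\mathcal G|$ in every executed round, so $\sum_rk_rn_r=O(|\mathcal G|\log(1/\delta))$. ∎

### 3.3 Number of Arm Pulls Below the Threshold

**Proposition 6.** *Let $0<a<b<1$, $0<c_0\le\min(1,I^*)$ and $\eta\in(0,1)$. If $S(m)\ge e^{-(1-\eta)c_0m}$ for all $m$, then $d_{a,b}\ge c_\eta\epsilon$, where $c_\eta>0$ depends only on $\eta$.*

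The proof is in Appendix B.

*Proof of the upper bound in Theorem 3.* Take $\Delta'=(1-\eta/8)\Delta$. On $(0,\frac12]$ we have $x\lambda_c'(x)\le3\lambda_c(x)$, so $\lambda_c(\Delta')\ge(1-3\eta/8)\lambda_c(\Delta)$.

Consider a tested gap of length $w\in[\Delta',\frac12]$, and put $c_0=\lambda_c(w)\ge w^2/2$. Then $c_0\le\min(1,I^*)$ by Lemma 10(c), and $S(m)\ge e^{-(1-\eta/2)c_0m}$. Thin at rate $\eta c_0/4$. A record then costs $O_\eta(w^{-2})$ pulls in expectation, and Proposition 6 applies with $\eta/4$.

While $u-l>3\Delta'$, each test multiplies $u-l$ by $2/3$. Afterwards each test halves $u-l-\Delta'$, so only $O_\eta(1)$ tests remain. The $j$-th test from the end therefore has $w=\Omega_\eta((3/2)^j\Delta)$. By (6), Algorithm 1 costs $O_\eta(\epsilon^{-2}\Delta^{-2}\sum_jj(4/9)^j)$ pulls in expectation. Now apply Lemma 5. ∎

### 3.4 Number of Arm Pulls for a General Tail Rate

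**Proposition 7.** *Fix $0<a<b<1$ and a lifetime law with tail rate $\lambda>I^*$. Then $d_{a,b}^2\ge\epsilon^{2/\omega^*_{a,b}+o(1)}$.*

This is the main technical step, and it is proved in Appendix C.

*Proof of the upper bound in Theorem 1.* Fix $\eta>0$. By Lemma 10(d) and compactness, there is $\Delta'<\Delta$ such that $2/\omega^*_{a,b}\le\gamma+\eta$ for all gaps of length $\Delta'$. Run each test of Algorithm 1 on the concentric subinterval of length $\Delta'$. Only finitely many gaps can occur, and they do not depend on $\epsilon$.

If a gap has $I^*<\lambda$, then a record costs $O(1)$ pulls in expectation. By Proposition 7 and (6), the test costs at most $\epsilon^{-\gamma-\eta-o(1)}$.

Otherwise, thin so that the tail rate becomes $(1+\eta)I^*$. By Lemma 10(c), the new value of $2/\omega^*_{a,b}$ is at most $2+\eta\le\gamma+\eta$, so the same bound holds. Apply Lemma 5 and let $\eta\to0$. ∎

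## 4 Lower Bounds

Call a pair $(F,F')$ *separated* if $q^+(F)<q^-(F')-\Delta$.

**Lemma 8.** *Let $(F,F')$ be separated, and suppose that the KL divergence between their record laws is at most $\kappa$. Then $T^*=\Omega(|\mathcal G|\log(1/\delta)/\kappa)$. The same holds if $\kappa$ instead bounds the divergence between the laws of an arm's next reward, given any history of that arm.*

*Proof.* First give every group the reservoir $F$. At least $|\mathcal G|-1$ groups $G$ are returned with probability at most $\frac12$. If the reservoir of such a group is changed to $F'$, it becomes the only correct answer.

In the first case of the lemma, reveal an arm's whole record at its first pull. In both cases, the chain rule and data processing (as in Kaufmann et al., 2016) give
$$\kappa\,\mathbb E[T_G]\ge\mathrm{kl}(\tfrac12,1-\delta)=\Omega(\log(1/\delta)),$$
where $T_G$ counts the pulls from $G$ in the first instance. Sum over $G$. ∎

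*Proof of the lower bound in Theorem 3.* We use the two-point construction of Lau et al. (2023) and Lee and Valiant (2021). Let $F$ and $F'$ be supported on $\frac12\pm\frac34\Delta$, with masses $\beta+2\epsilon$ and $\beta-2\epsilon$ on the lower point. This pair is separated.

Given any history of an arm, the two posterior log-odds differ by the same $O(\epsilon)$ amount as the prior log-odds. The two predictive means thus differ by $O(\epsilon\Delta)$, and both lie in $[\frac18,\frac78]$. Lemma 8 applies with $\kappa=O(\epsilon^2\Delta^2)$. ∎

Above the threshold, we use reservoirs whose moments nearly agree up to order $\log(1/\epsilon)$.

**Proposition 9.** *In the setting of Theorem 1, suppose that $\gamma>2$. For all small $\epsilon$, there is a separated pair with $F\le3F'$ as measures and $d^2\le\epsilon^{\gamma-o(1)}$.*

The proof is in Appendix D.

*Proof of the lower bound in Theorem 1.* If $\gamma>2$, take the pair from Proposition 9. Since $F\le3F'$, its record laws satisfy $\mathrm{KL}\le\chi^2\le4d^2$. If $\gamma=2$, take reservoirs on $\{0,1\}$ with masses $\beta\pm2\epsilon$ at $0$, for which $\mathrm{KL}=O(\epsilon^2)$. Apply Lemma 8 in either case. ∎

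## 5 Conclusion

Departures leave the exponent of $1/\epsilon$ unchanged exactly when their tail rate is at most the smallest Chernoff information across a gap of length $\Delta$. Beyond that point the exponent is given by (3). It depends on the lifetime law only through its tail rate.

Our results concern worst-case pull counts, and we have not addressed the computation of the minimax tests. Other open questions are the size of the $\epsilon^{o(1)}$ factor, whether the central gap always attains the maximum in (3), and the effect of lifetimes that depend on the arm's mean.

## Appendix A: Properties of $K$ and $\omega$

We use standard potential theory (Ransford, 1995; Port and Stone, 1978). In particular, planar Brownian motion almost surely misses any given point other than its start, and every point of a segment is regular for that segment. When the gap is fixed, we write $\omega^*=\omega^*_{a,b}$.

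For integers $i,j\ge0$ with $m=i+j\ge1$, put $t=i/m$. Let $B_{ij}$ and $\bar B_{ij}$ be the maxima of $x^i(1-x)^j$ over $E$ and over $[0,1]$. Define
$$R_{ij}(z)=\frac{z^i(1-z)^j}{B_{ij}},\qquad Q_{ij}=e^{-\lambda m}\frac{B_{ij}}{\bar B_{ij}}=e^{-m(\lambda+I(t))},\qquad p_{ij}=\sqrt{Q_{ij}}\,R_{ij}.$$
Then $|R_{ij}(z)|=e^{m(I(t)-\mathrm{kl}(t,z))}$. By continuity in $t\in(0,1)$,
$$K=\{z:|p_{ij}(z)|\le1\text{ for all }i,j\}.$$
The definition of $d_m$ gives
$$e^{-\lambda m}d_m^2=\sum_{i+j=m}w_{ij}\frac{\big(\int p_{ij}\,d(F-F')\big)^2}{\int R_{ij}\,d(F+F')},\qquad w_{ij}=\binom mi\bar B_{ij}\in\Big[\frac1{m+1},1\Big]. \tag{7}$$
Let $U_r$ denote the open $r$-neighborhood of $K$.

**Lemma 10.**

(a) *$K$ is compact and contains $E$. Also,*
$$\{|z|+|1-z|\le e^{(\lambda-I^*)/2}\}\subseteq K\subseteq\{|z|+|1-z|\le e^{\lambda/2}\}.$$

(b) *Let a polynomial $f$ satisfy $|f|\le A$ on the nondegenerate intervals of $E$ and $|f|\le B$ on $K$. Then $|f(x)|\le A^{1-\omega(x)}B^{\omega(x)}$ for $x\in K\setminus E$.*

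(c) *We have $\omega^*\ge\min\{1,2I^*/(\lambda+I^*)\}$. Also $I^*\ge\lambda_c(b-a)$, with equality if $a+b=1$.*

(d) *The map $(a,b)\mapsto\omega^*_{a,b}$ is lower semicontinuous.*

(e) *Let $\lambda>I^*$. Each $U_r$ is simply connected, and its points are joined to $0$ within $U_r$ by paths of bounded length. Every point of $K$ lies on a segment in $K$ of length at least some fixed $r_0>0$. If also $0<a<b<1$, then $\omega$ is continuous on $[0,1]$ and $\omega^*<1$.*

*Proof.* (a) The set $K$ is closed. The inclusions follow from $\min_t\mathrm{kl}(t,z)=-\log(|z|+|1-z|)$ and $0\le I\le I^*$. For $z\in E$, use $\mathrm{kl}(t,z)\ge I(t)\ge0$.

(b) This is the two-constants theorem. Apply optional stopping to the subharmonic function $\log|f|$, stopping when the Brownian motion hits $E$ or exits $K$.

(c) Let $t=i/m\in(a,b)$. If $t\notin K$, then $\omega(t)=1$. Otherwise, (b) applied to $R_{ij}$ gives $I(t)\le\omega(t)(\lambda+I(t))/2$. Taking the supremum over $t$ proves the first claim.

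If $0<a<b<1$, then $I^*$ is attained at the point $t^*\in(a,b)$ where $\mathrm{kl}(t^*,a)=\mathrm{kl}(t^*,b)$. Averaging these two divergences and using Cauchy–Schwarz,
$$I^*\ge-\log\big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\big)\ge-\tfrac12\log\big((a+1-b)(b+1-a)\big)=\lambda_c(b-a).$$
If $a+b=1$, then $t^*=\frac12$ and equality holds. If $a=0$ or $b=1$, then $I^*=-\log(1-(b-a))\ge\lambda_c(b-a)$.

(d) Suppose that a path reaches a point $z\notin K$ without meeting $E$. This initial piece of the path is at positive distance from $E$, and $|p_{ij}(z)|>1$ for some $i,j$. Both facts persist under small changes of $(a,b)$. By Fatou's lemma, $\omega(x)$ is lower semicontinuous in $(a,b)$ for each $x$. The same then holds for its supremum over the open gap.

(e) By (a), $K$ contains a neighborhood of $[0,1]$. Let $\pi(z)$ be the point of $[0,1]$ nearest to $z$. Moving from $z$ toward $\pi(z)$ increases neither $|z|$ nor $|1-z|$. Hence $K$ contains the segment $[z,\pi(z)]$ whenever it contains $z$. Since $\pi$ is 1-Lipschitz, the same is true of $U_r$. This proves the geometric claims.

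The function $\omega$ is harmonic on $\operatorname{int}K\setminus E$. If $0<a<b<1$, it tends to $0$ at each point of $E$ by regularity, so it is continuous on $[0,1]$. From any point of $[0,1]$, Brownian motion has positive probability of hitting $E$ before leaving $\operatorname{int}K$. Thus $\omega^*<1$. ∎

## Appendix B: Proof of Proposition 6 (Separation Below the Threshold)

Fix $F\in\mathcal L_a$ and $F'\in\mathcal H_b$. Put $\ell=\lceil1/c_0\rceil$ and $\rho=e^{-\ell c_0}\in[e^{-2},e^{-1}]$. Let $Y_0=0$. For $r\ge1$, let $Y_r$ indicate that the average of the first $r\ell$ rewards is at most $t^*$, where $t^*$ maximizes $I$. Define
$$y_r=\mathbb E_FY_r-\mathbb E_{F'}Y_r,\qquad e_r=\mathbb P_F(Y_r\ne\mathbf 1\{\mu\le a\})+\mathbb P_{F'}(Y_r\ne\mathbf 1\{\mu<b\}).$$
The Chernoff bound gives $\mathbb P_F(Y_r=0,\mu\le a)\le\rho^r$ and $\mathbb P_{F'}(Y_r=1,\mu\ge b)\le\rho^r$. The other two kinds of error counted in $e_r$ increase $y_r$. Therefore
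$$y_r\ge2\epsilon+e_r-4\rho^r. \tag{8}$$
Applying (5) to $Y_r-Y_{r-1}$, and then (4), gives
$$|y_r-y_{r-1}|\le d\,\rho^{-(1-\eta)r/2}\sqrt{e_r+e_{r-1}}. \tag{9}$$

Let $n$ be the first index with $y_n>4\rho^n$. It exists by (8), and $n\ge1$ because $y_0=0$. For $r<n$, (8) gives $2\epsilon+e_r\le8\rho^r$. Consequently,
$$y_n>4\rho^n\ge\rho\epsilon,\qquad e_{n-1}\le2y_n/\rho,\qquad e_n\le2y_n .$$
Summing (9) over $r\le n$ yields
$$y_n\le Cd\sum_{r<n}\rho^{\eta r/2}+Cd\sqrt{y_n/\rho^n}$$
for an absolute constant $C$. Both $y_n$ and $\rho^n$ are $\Omega(\epsilon)$, so dividing by $y_n$ gives $1\le C_\eta d/\epsilon$. ∎

## Appendix C: Proof of Proposition 7 (Separation Above the Threshold)

Fix $F\in\mathcal L_a$ and $F'\in\mathcal H_b$, and put
$$\nu=F-F',\qquad D(y)=\nu([0,y]),\qquad N=\sup_{i,j}\Big|\int p_{ij}\,d\nu\Big|.$$
We have $N\le1$ because $0\le p_{ij}\le1$ on $[0,1]\subset K$. We have $N>0$ because $F\ne F'$. For $y\in(a,b)$,
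$$D(y)\ge2\epsilon+F((a,y])+F'((y,b)). \tag{10}$$
Constants below do not depend on $F$, $F'$ or $\epsilon$.

### Step 1: Holomorphic functions are controlled by $N$

We claim that for every $f$ holomorphic on $U_r$,
$$\Big|\int_0^1f(y)D(y)\,dy\Big|\le C_rN\sup_{U_r}|f|. \tag{11}$$

We expand the Cauchy kernel as in the classical theory of approximation on lemniscates. Given $\zeta_0\notin K$, choose $p=p_{ij}$ with $|p(\zeta_0)|>1$. For $\zeta$ near $\zeta_0$ and $x\in[0,1]$,
$$\frac1{\zeta-x}=\frac{p(\zeta)-p(x)}{\zeta-x}\sum_{n\ge0}\frac{p(x)^n}{p(\zeta)^{n+1}} .$$
The first factor is a polynomial in $x$ of degree less than $i+j$, with bounded coefficients.

Write $p_{ij}=c_{ij}z^i(1-z)^j$, where $c_{ij}^2=e^{-\lambda(i+j)}/(B_{ij}\bar B_{ij})$, and set $p_{00}=c_{00}=1$. Both $B_{ij}$ and $\bar B_{ij}$ are nonincreasing in $i$, so $c_{i+1,j}\ge e^{-\lambda/2}c_{ij}$. Also $p^n=p_{ni,nj}$ and $\int d\nu=0$. Hence
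$$\Big|\int x^lp(x)^n\,d\nu\Big|\le e^{\lambda l/2}N\qquad(l,n\ge0).$$
Summing the series gives $|\int(\zeta-x)^{-1}d\nu(x)|\le CN$, locally uniformly in $\zeta\notin K$.

Cauchy's formula on a fixed cycle surrounding $K$ in $U_r$ now gives $|\int\phi\,d\nu|\le C_rN\sup_{U_r}|\phi|$ for all $\phi$ holomorphic on $U_r$. Take $\phi(z)=\int_0^zf$. By Lemma 10(e), $\phi$ is well defined and $\sup|\phi|\le C_r\sup|f|$. Since $\int\phi\,d\nu=-\int_0^1fD$, this proves (11).

### Step 2: A function that peaks inside the gap

Fix $x\in(a,b)$ and $\eta>0$. We construct $r,s>0$, an open interval $J\subset(a,b)$ centered at $x$, and a holomorphic function $f$ on $U_r$ that is nonnegative on $[0,1]$, such that
$$f\le e^{s\eta}\text{ on }E,\qquad|f|\le e^{s(1+\eta)}\text{ on }U_r,\qquad f\ge e^{s(\omega(x)-\eta)}\text{ on }J. \tag{12}$$

Let $u(z)$ be the probability that Brownian motion from $z$ exits $U_{2r}$ before hitting $E$. As $r\downarrow0$, we have $u(x)\uparrow\omega(x)$. Fix $r$ with $u(x)>\omega(x)-\eta$.

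On $U_{2r}$, the function $u$ is continuous, nonnegative, zero on $E$ and harmonic off $E$. It is therefore subharmonic. Since $U_{2r}$ is simply connected, the Riesz decomposition gives
$$u(z)=c\int\log|z-y|\,d\sigma(y)+\operatorname{Re}H(z),$$
where $c>0$, $\sigma$ is a probability measure on $E$, and $H$ is holomorphic.

Choose points $y_{n,1},\dots,y_{n,n}\in E$ whose empirical measures converge weakly to $\sigma$. Set
$$f_n(z)=e^{nH(z)/c}\prod_{l=1}^n(z-y_{n,l}),\qquad u_n=\frac cn\log|f_n| .$$
Then $u_n(x)\to u(x)$, because $x\notin E$. Truncating the logarithm from below shows that $\limsup u_n(z_n)\le u(z)$ whenever $z_n\to z\in U_{2r}$. By compactness, for some large $n$ we have $u_n\le\eta$ on $E$, $u_n\le1+\eta$ on $\overline{U_r}$, and $u_n>\omega(x)-\eta$ near $x$.

The set $U_r$ is symmetric under conjugation. Hence $f(z)=f_n(z)\overline{f_n(\bar z)}$ satisfies (12) with $s=2n/c$.

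### Step 3: Bounding $\epsilon$ and the mass in the gap

Apply (11) to $f^k$, where $k=\lceil s^{-1}\log(1/N)\rceil$. We have $D\ge0$ on the gap and $|D|\le1$ on $E$, so
$$c'N^{-\omega(x)+\eta}\int_JD\ \le\ \int_a^bf^kD\ \le\ \Big|\int_0^1f^kD\Big|+\sup_Ef^k\ \le\ CN^{-\eta}.$$
Let $J'$ be the open middle half of $J$. Using (10) on the two outer quarters of $J$ gives
$$\epsilon+(F+F')(J')\le CN^{\omega(x)-2\eta}.$$

By continuity, we may shrink $J'$ so that $\omega\le\omega(x)+\eta$ on it. Each point of $E$ has a neighborhood on which $\omega\le\eta$. Finitely many of these sets cover $[0,1]$. We conclude that for every $\eta>0$,
$$\epsilon\le CN^{\omega^*-2\eta},\qquad\int N^{-\omega(x)}\,d(F+F')(x)\le CN^{-3\eta}. \tag{13}$$

### Step 4: Bounding $N$ by the statistical distance

Fix $\tau\in(0,\omega^*)$ and take $\eta=\tau(1-\omega^*)/3$, which is positive by Lemma 10(e). Lemma 10(b) gives
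$$R_{ij}(x)\le Q_{ij}^{-\omega(x)/2}\qquad(x\in[0,1]). \tag{14}$$
Let $\kappa\in(0,1)$ be a small constant. If $Q_{ij}<\kappa N^{2+2\tau}$, then (13) and (14) give
$$\Big|\int p_{ij}\,d\nu\Big|\le\int Q_{ij}^{(1-\omega)/2}\,d(F+F')\le\kappa^{(1-\omega^*)/2}N^{1+\tau(1-\omega^*)}\cdot CN^{-3\eta}\le\frac N2 .$$

The supremum defining $N$ is therefore attained at one of the finitely many pairs with $Q_{ij}\ge\kappa N^{2+2\tau}$. For this pair, $m=i+j\le C(1+\log(1/N))$. By (13) and (14) again,
$$\int R_{ij}\,d(F+F')\le\kappa^{-1/2}N^{-\tau}\cdot CN^{-3\eta}\le C'N^{-2\tau}.$$
Now (4), (7) and $S(m)e^{\lambda m}=e^{o(m)}$ imply
$$d^2\ge\frac{S(m)e^{\lambda m}}{m+1}\cdot\frac{N^2}{C'N^{-2\tau}}\ge cN^{2+3\tau}.$$
Combining this with (13) gives $d^2\ge c\,\epsilon^{(2+3\tau)/(\omega^*-\tau)}$. Since $\tau$ is arbitrarily small, the proposition follows. ∎

## Appendix D: Proof of Proposition 9 (Hard Reservoirs)

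Take a gap that attains the maximum in (3). Then $\omega^*=2/\gamma<1$, so $\lambda>I^*$ by Lemma 10(c). Put
$$\theta=\big(\epsilon\log^3(1/\epsilon)\big)^{1/\omega^*},\qquad n=\lceil(3/\lambda)\log(1/\theta)\rceil .$$
For small $\epsilon$ we have $S(n)\le\theta^2$.

**An approximation problem.** On real continuous functions on $E$, define the seminorm
$$\|f\|_*=\inf\Big\{\sup_E|f-\phi|+\theta\sum|\psi_{ij}|\ :\ \phi=\psi_0+\sum_{1\le i+j\le n}\psi_{ij}p_{ij}\Big\},$$
where the coefficients are real and $\psi_0$ is not penalized. We claim that
$$v:=\|\mathbf 1_{[0,a]}\|_*\ge c\,\theta^{\omega^*}/n^2. \tag{15}$$

Consider any $\phi$ in this infimum, with objective value $v'$. Markov's polynomial inequality states that a polynomial of degree at most $n$, bounded by $A$ on a segment of length $\ell$, has derivative bounded by $2n^2A/\ell$ there. It gives $|\phi'|\le Cn^2v'$ on each nondegenerate interval of $E$.

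On $K$ we have $|\phi-\psi_0|\le v'/\theta$. Using the segments of Lemma 10(e), we get $|\phi'|\le Cn^2v'/\theta$ on $K$. Lemma 10(b) then gives $|\phi'|\le Cn^2v'\theta^{-\omega^*}$ on the gap. Hence
$$1-2v'\le\phi(a)-\phi(b)\le Cn^2v'\theta^{-\omega^*},$$
which proves (15).

**Duality.** By the Hahn–Banach theorem, there is a linear functional that is dominated by $\|\cdot\|_*$ and takes the value $v$ at $\mathbf 1_{[0,a]}$. We have $\|f\|_*\le\sup_E|f|$, $\|1\|_*=0$, and $\|p_{ij}\|_*\le\theta$ for $i+j\le n$. The functional is therefore a signed measure $\nu$ on $E$ with
$$|\nu|(E)\le1,\qquad\nu(E)=0,\qquad\nu([0,a])=v,\qquad\Big|\int p_{ij}\,d\nu\Big|\le\theta\quad(i+j\le n).$$

**The reservoirs.** For each pair with $1\le i+j\le n$, choose a point of $E$ where $R_{ij}=1$. Let $\sigma$ be the uniform distribution on this list, and put $\kappa=\min(\alpha,\beta)/3$. Add atoms at $a$ and $b$ to the measure $\kappa(2|\nu|+\sigma)$ to obtain a probability measure $F_0$ with $F_0([0,a])=\beta$. Set
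$$F=F_0+\kappa\nu,\qquad F'=F_0-\kappa\nu .$$
Both are probability measures between $F_0/2$ and $3F_0/2$, so $F\le3F'$. Their masses on $[0,a]$ are $\beta\pm\kappa v$, and (15) gives $\kappa v\ge2\epsilon$ for small $\epsilon$.

For $i+j\le n$, we have $\int R_{ij}\,d(F+F')\ge2\kappa/(n+1)^2$. By (4) and (7),
$$d^2\le Cn^4\theta^2\max_{m\le n}S(m)e^{\lambda m}+2\theta^2=\epsilon^{\gamma-o(1)} .$$

Finally, contract $[0,a]$ slightly toward $0$ and $[b,1]$ slightly toward $1$, in both reservoirs. The empty gap becomes longer than $\Delta$, so the pair is separated. The inequality $F\le3F'$ is preserved. By dominated convergence, $d$ changes arbitrarily little. ∎

## Appendix E: Proof of Theorem 2 (Threshold and Growth)

**The threshold.** If $\lambda\le\lambda_c(\Delta)$, then Lemma 10(c) gives $\omega^*=1$ for every gap of length $\Delta$. If $\lambda>\lambda_c(\Delta)$, then the central gap has $I^*<\lambda$, so $\omega^*<1$ by Lemma 10(e).

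For the two bounds, let $g$ be the Green function of $\mathbb C\setminus E$ with pole at infinity, ignoring any isolated point of $E$. Put $g^*=\max_{[a,b]}g$. The Green function $g_0$ for $[0,1]$ satisfies $\cosh g_0(z)=|z|+|1-z|$. The maximum principle gives $g_0\le g\le g_0+g^*$.

**Upper bound.** By Lemma 10(a), $g\le h+g^*$ on $K$. Optional stopping gives $\omega^*\ge g^*/(h+g^*)$. It thus suffices to show that
$$g^*\ge b-a. \tag{16}$$
If $0<a<b<1$, the formula for the Green function of two intervals (Widom, 1969) states that, for some $x_0\in(a,b)$,
$$g'(x)=\frac{x_0-x}{\sqrt{x(1-x)(x-a)(b-x)}}\qquad(a<x<b).$$
Since $x(1-x)\le\frac14$,
$$2g^*=\int_a^b|g'|\ge2\int_a^b\frac{|x-x_0|\,dx}{\sqrt{(x-a)(b-x)}}\ge2(b-a).$$
The last step holds because the integral is smallest when $x_0$ is the midpoint. If $a=0$ or $b=1$, then $g^*=2\operatorname{artanh}\sqrt{b-a}\ge b-a$.

**Lower bound.** We may assume $h>0$. Take the central gap and use the coordinate $y=2z-1$, so that $E=[-1,-\Delta]\cup[\Delta,1]$. Pulling back the Green function of $[\Delta^2,1]$ by $y\mapsto y^2$ gives
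$$\cosh2g=\frac{|1-y^2|+|y^2-\Delta^2|}{1-\Delta^2},\qquad g^*=\operatorname{artanh}\Delta .$$
We show that $\{g\le h\}\subseteq K$. Optional stopping then gives $\omega^*\le g^*/h$, as required.

For $x\in(0,1)$, the log-sum inequality gives
$$2\,\mathrm{kl}(t,z)-\mathrm{kl}(t,x)\ge-\log\Big(1+\frac{|z-x|^2}{x(1-x)}\Big).$$
Since $e^\lambda-1=\sinh^2h$, the set $K$ contains every disc
$$|y-p|^2\le(1-p^2)\sinh^2h,\qquad p\in\mathbb R,\quad\Delta\le|p|<1.$$

Let $y\notin E$ satisfy $g\le h$. By symmetry, assume $\operatorname{Re}y\ge0$. Write $|1\pm y|=\sqrt A\,(1\pm p)$, where $A=\cosh^2g_0$ and $0\le p<1$. Then
$$\operatorname{Re}y=Ap,\qquad|y|^2=A(1+p^2)-1,\qquad|1-y^2|=A(1-p^2).$$

If $p\ge\Delta$, then $|y-p|^2=(1-p^2)\sinh^2g_0$, so $y$ lies in the disc centered at $p$.

If $p<\Delta$, then
$$|y-\Delta|^2=|1-y^2|-(1-\Delta^2)-2Ap(\Delta-p)\le|1-y^2|-(1-\Delta^2).$$
Also $|y-\Delta|^2\le|y^2-\Delta^2|$. Adding these two inequalities gives $|y-\Delta|^2\le(1-\Delta^2)\sinh^2g$, so $y$ lies in the disc centered at $\Delta$. ∎

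## Appendix F: Proof of Theorem 4 (Limited Pulls per Arm)

Put $m=\lfloor L\log(1/\epsilon)\rfloor$. A record now consists of $m$ rewards.

**Lower bound.** Fix $h>0$ and let $\lambda=2\log\cosh h$. Take the separated pair from Section 4 for the geometric lifetime law with tail rate $\lambda$. Its laws on $m$ rewards have KL divergence at most $\epsilon^{\gamma-L\lambda-o(1)}$. This follows from (4) if $\gamma>2$, and it is immediate if $\gamma=2$. Lemma 8 and Theorem 2 give
$$\liminf\Gamma_\epsilon\ge\frac{2h}{\operatorname{artanh}\Delta}-2L\log\cosh h .$$
Take the supremum over $h$.

**Upper bound.** Fix $\Delta'\in(1/L,\Delta)$, a gap of length $\Delta'$ with $0<a<b<1$, and a small $\eta>0$. The Green function $g$ is a constant plus the logarithmic potential of a probability measure on $E$. The discretization in Step 2 of Appendix C therefore gives a polynomial $f$ of some degree $s$, nonnegative on $\mathbb R$, and an interval $J\subset(a,b)$ such that
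$$f\le e^{s\eta}\text{ on }E,\qquad f\le e^{s(g^*+\eta)}\text{ on }[0,1],\qquad f\ge e^{s(g^*-\eta)}\text{ on }J.$$

Let $k$ be the least integer with $e^{-ks(g^*-2\eta)}\le\epsilon|J|$, and put
$$\phi(z)=e^{-ks(g^*-\eta)}\int_0^zf^k .$$
For $F\in\mathcal L_a$ and $F'\in\mathcal H_b$, (10) gives $|\int\phi\,d(F-F')|\ge\epsilon|J|$. Also $V:=\sup_{[0,1]}|\phi|\le\epsilon^{-O(\eta)}$. By (16), the degree $n=ks+1$ satisfies
$$\frac nm\le\frac{1+o(1)}{L(\Delta'-2\eta)}<1 .$$

Write $\phi(z)=\sum_i\psi_i\binom miz^i(1-z)^{m-i}$. For $z=\zeta/(1+\zeta)$ we have $|1+\zeta|=(1+|\zeta|)/\cosh g_0(z)$. The Bernstein–Walsh inequality $|\phi|\le Ve^{ng_0}$ gives
$$\Big|\sum_i\psi_i\binom mi\zeta^i\Big|=|1+\zeta|^m|\phi(z)|\le V(1+|\zeta|)^me^{m\Psi(n/m)/2}.$$
Cauchy's coefficient estimate, optimized over the radius, yields $|\psi_i|\le(m+1)Ve^{m\Psi(n/m)/2}$.

Apply (5) to the statistic that equals $\psi_i$ when the $m$ rewards contain $i$ ones. Its mean under $F$ is $\int\phi\,dF$, so
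$$d_m^{-2}\le\epsilon^{-2-L\Psi(n/m)-O(\eta)-o(1)} .$$
As in Section 3.4, Algorithm 1 tests only finitely many gaps. Apply (6) and Lemma 5, then let $\eta\to0$ and $\Delta'\uparrow\Delta$. ∎
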